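# Network Design with Economies of Scale and Additive Variable Upper Bounds on Supplies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single commodity network design in which the supply at each node has an additive variable upper bound and edge costs show economies of scale. The network is undirected, its edges have no initial capacity, and each binary variable bounds one supply. An edge costs its length times a common concave function of its flow. For one demand node and $\ell$ cable types we give a polynomial algorithm with approximation ratio $O(\log\ell/\log\log\ell)$, independent of the size of the network. For costs that grow like a fixed power strictly between zero and one, the ratio is constant for any number of cable types. With $r$ demand nodes the algorithm is randomized, and both ratios are multiplied by $O(\log(r+1))$. All demands are met and no bound is violated. The main tool is a method for rounding the linear relaxations of all cable types at once.

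## 1 Introduction

Atamtürk, Nemhauser and Savelsbergh [1] introduced additive variable upper bounds to model capacity that is bought in discrete modules. They derived valid inequalities for one node of a network and showed by computation that these strengthen the linear relaxation. Their motivating problem has two parts: choosing modules that cover a demand, and moving the flow through a network with economies of scale. Here we give worst-case guarantees for the two decisions together. In the basic case, the modules that feed a single demand node are scattered over a network that must itself be built.

Let $G=(V,E)$ be a connected undirected graph with positive integer lengths $d_e$. Orient the edges arbitrarily and let $y_e$ be the signed flow on $e$. The problem is to minimize $\sum_j c_jx_j+\sum_e d_ef(|y_e|)$ subject to

$$\sum_{e\text{ out of }i}y_e-\sum_{e\text{ into }i}y_e\le s_i-b_i,\qquad i\in V,\tag{1}$$

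$$0\le s_i\le u_i+\sum_{j\in N(i)}a_jx_j,\qquad i\in V,\tag{2}$$

with $x$ binary. The demands $b_i$, existing supplies $u_i$, module sizes $a_j$ and module costs $c_j$ are nonnegative integers. The sets $N(i)$ are disjoint. The function $f$ is concave and nondecreasing, with $f(0)=0<f(1)$. Its values at integers are rational and computable in polynomial time. We assume that the problem is feasible. We write $D=\sum_i b_i$, and $r$ for the number of nodes with positive demand.

Suppose that any number of cables of $\ell$ types may be laid on an edge, where type $h$ has capacity $U_h$ and price $p_h$ per unit length. Up to a factor of two, the resulting cost is

$$f(t)=\min_h\ p_h(1+t/U_h),\qquad t>0.\tag{3}$$

If $f$ is not given in this form, we put $\ell=\infty$. We call $f$ *power-like* if there are constants $\kappa\ge1$ and $\eta>0$ such that

$$\kappa^{-1}w^{\eta}\le f(wt)/f(t)\le\kappa w^{1-\eta}\qquad\text{whenever }1\le t\le wt\le D.\tag{4}$$

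The functions $t^\alpha$ with $0<\alpha<1$ are examples.

**Theorem 1.** *There is a randomized polynomial algorithm that finds a solution of (1)–(2) with expected cost $O(\beta\log(r+1))$ times the optimum, where*

1. *$\beta=\log L_0/\log\log L_0$ with $L_0=16+\min\{\ell,\log_2D\}$, for every $f$ as above;*
2. *$\beta$ is a constant depending only on $\kappa$ and $\eta$, if $f$ is power-like.*

*For $r=1$ the algorithm is deterministic.*

When all supplies must be used and $r=1$, this is the single-sink buy-at-bulk problem. Guha, Meyerson and Munagala [11] gave a constant factor for it, and Goel and Post [9] found one tree that is good for every $f$. Surplus supply makes the problem harder, because the algorithm must decide which sources to use. With free unit supplies and $r=1$ it is the uniform buy-at-bulk $k$-Steiner tree problem. This contains $k$-MST [4], and its nonuniform version has polylogarithmic approximations [15].

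Constant factors are known in neighboring cases. Friggstad, Salavatipour and Sun [8] treat pure fixed charges with a constant number of demand nodes. Zhao and Xiao [20] treat one cable type with hard facility capacities. Several cable types are treated in [21] when facilities are uncapacitated. For general $f$ with bounded supplies, the best ratio we know of is $O(\log|V|)$, even when $r=1$. It follows from tree embeddings [2,7] and dynamic programming, as in [14]. Theorem 1 removes the dependence on $|V|$. It does not give a constant factor when $r$ is unbounded.

The assumption that edges have no initial capacity matters. Initial capacities can simulate undirected single-pair capacitated network design, which is as hard to approximate as label cover [6].

In the next section we solve the problem for one demand node whose sources are all at about the same distance from it. In Section 3 we reduce the general problem to that case.

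## 2 A Single Demand Node

We replace $G$ by the complete graph on its shortest path metric $d$, and regard each $u_i$ as a module of cost zero. Let $N$ be the set of modules and $o$ the demand node. When $j\in N$ appears in a distance, it stands for its location. We write $B(j,\rho)$ for the closed ball of radius $\rho$, $\partial S$ for the cut of $S$, and $g(t)=f(t)/t$. Note that $f$ is subadditive and $g$ is nonincreasing.

Throughout this section we are given numbers $R_0\ge0$ and $K>0$ such that:

(A.1) $R_0\le d(j,o)\le2R_0$ for all $j\in N$.

(A.2) The optimal value is at most $K$.

(A.3) $c_j\le K$ and $a_j\le D$ for all $j\in N$, and $f$ is constant on $[D,\infty)$.

Given (A.2), assumption (A.3) is without loss of generality.

A *plan* is an integer vector $0\le s\le a$ together with a flow that sends $s_j$ units from each module $j$ to $o$. Its *quantity* is $|s|=\sum_js_j$. Its cost is the cost of the flow plus $c_j$ for every $j$ with $s_j>0$. We use the following elementary facts.

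- By canceling cycles, a plan can be routed on a tree at no extra cost. Some optimal solution is a plan of quantity $D$.
- Decreasing $s$ does not increase the cost, and a sum of plans costs at most the sum of their costs.
- A flow that brings $t$ units to a node, all from distance at least $R$, costs at least $f(t)R$. In particular, $f(D)R_0\le K$.

Our first goal is the following statement, with $\beta$ as in either part of Theorem 1.

**Property (E).** *Let an integer vector $0\le a'\le a$ and a number $q>0$ be given. Suppose that some plan $s\le a'$ with $q\le|s|\le D$ costs at most $K$. Then one can find in polynomial time a plan $t\le a'$ with $|t|\ge q/8$ and cost $O(\beta)K|t|/q$.*

Sections 2.1–2.3 prove (E) for general $f$, and Section 2.4 proves it for power-like $f$. In these sections we write $a$ for $a'$ and omit modules of size zero. Section 2.5 uses (E) to meet the demand exactly.

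### 2.1 The Linear Relaxation

We first write $f$, approximately, as a sum of rent-or-buy functions. Let $M_1=1$, and put $\sigma_k=f(M_k)$ and $\delta_k=g(M_k)$. Let $M_{k+1}$ be the least power of two with $f(M_{k+1})\ge2\sigma_k$ and $g(M_{k+1})\le\delta_k/2$. The sequence ends at the first index $L$ with $f(D)<2\sigma_L$. We call $1,\dots,L$ the *levels*, and define $F(t)=\sum_k\min\{\sigma_k,\delta_kt\}$.

**Proposition 1.** *We have $F(t)/4\le f(t)\le8F(t)$ for $t\ge1$, and $L\le1+\min\{4\ell,\log_2D\}$.*

*Proof.* The terms of $F(t)$ with $M_k\le t$ are bounded by a geometric series with sum at most $2f(t)$. The same holds for the other terms.

Now let $t$ be a power of two, and let $k$ be the last level with $M_k\le t$. If $f(t)<2\sigma_k$, then $F(t)\ge f(t)/2$. Otherwise $k<L$, and minimality of $M_{k+1}$ gives $g(M_{k+1}/2)>\delta_k/2$. Hence $\delta_{k+1}>\delta_k/4\ge g(t)/4$, and $F(t)\ge f(t)/4$. Rounding a general $t$ down to a power of two loses a factor of two.

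Since $f(D)\le Df(1)$, we have $L\le1+\log_2D$. On an affine piece $\sigma+\delta t$ of (3), we have $f(t)\in[\sigma,2\sigma]$ for $t\le\sigma/\delta$, and $g(t)\in[\delta,2\delta]$ otherwise. So each piece contains at most four of the $M_k$. At most one $M_k$ exceeds $D$. □

Goel and Post [9, Theorem 4.4] prove the following. Given integer supplies and one sink, a deterministic polynomial algorithm finds a tree whose cost is at most 56 times the optimum for every concave nondecreasing cost function vanishing at zero.

Apply this to each term of $F$. Given $X\subseteq N$ and any trees $T_1,\dots,T_L$ containing $o$, we obtain a flow that collects all the supply of $X$ at cost at most

$$448\sum_k\Big(\sigma_kd(T_k)+\delta_k\sum_{j\in X}a_jd(j,T_k)\Big).\tag{5}$$

This suggests using one connected facility location relaxation [12] for each level. The levels share only the variables $x$. Let LP$(q)$ be the program

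$$\min\ \sum_jc_jx_j+\sum_k\sigma_k\,d\cdot z^k+\sum_k\delta_k\sum_{j,v}a_jd(j,v)w^k_{jv}$$

subject to $0\le x\le1$, $z,w\ge0$, $\sum_ja_jx_j=q$, and

$$\sum_vw^k_{jv}=x_j,\qquad z^k(\partial S)\ge\sum_{v\in S}w^k_{jv}\qquad\text{for all }j,\ k,\ S\subseteq V\setminus\{o\}.\tag{6}$$

The cut inequalities can be separated by maximum flow computations.

Suppose that a plan $s$ with $|s|\ge q$ costs at most $K$. Then LP$(q)$ has value at most $4K$. To see this, route the plan on a tree and put $x_j=qs_j/(|s|a_j)$. Let $z^k$ indicate the edges with flow at least $M_k$. These form a subtree containing $o$, and we assign $j$ to the first node of this subtree on its path.

For a feasible solution and $x_j>0$, define the mean assignment distance
$$m_k(j)=\sum_vd(j,v)w^k_{jv}/x_j.$$
By Markov's inequality and (6),

$$2z^k(\partial S)\ge x_j\qquad\text{whenever }B(j,2m_k(j))\subseteq S\subseteq V\setminus\{o\}.\tag{7}$$

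### 2.2 Sampling One Tree

We use the arborescence packing theorem of Bang-Jensen, Frank and Jackson [3], in the polynomial form due to Post and Swamy [18]. Consider a digraph with rational capacities and a root $o$. Suppose that at every other node the entering capacity is at least the leaving capacity. Then one can compute a distribution on polynomially many arborescences rooted at $o$ with two properties. Each arc occurs with probability at most its capacity. Each node $v$ occurs with probability at least the minimum of 1 and the maximum $o$–$v$ flow value.

The next statement combines this theorem with standard filtering [16].

**Proposition 2.** *Let $\rho_j\ge0$ and $x_j\in[0,1]$ be given for $j\in J$, where either all $\rho_j$ are equal or all $x_j$ are equal. Let $z\ge0$ satisfy $z(\partial S)\ge x_j$ whenever $B(j,\rho_j)\subseteq S\subseteq V\setminus\{o\}$. Then one can compute a distribution on trees $T\ni o$ with*
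$$\mathbb E\,d(T)\le6\,d\cdot z\qquad\text{and}\qquad\Pr[d(j,T)\le4\rho_j]\ge x_j\quad(j\in J).$$

*Proof.* Ignore those $j$ with $d(j,o)\le4\rho_j$. Order the others so that $\rho_j$ is nondecreasing and $x_j$ is nonincreasing. Make $j$ a *center* if $d(j,i)>2\rho_j+2\rho_i$ for every earlier center $i$. Every $j$ is then within $4\rho_j$ of a center $i$ with $x_i\ge x_j$.

The balls $B(i,2\rho_i)$ around the centers are disjoint. Integrate the cut inequality for $B(i,\tau)$ over $\tau\in[\rho_i,2\rho_i]$. An edge $e$ contributes for at most two centers, and at most $d_ez_e$ for each. Hence $\sum_i\rho_ix_i\le2\,d\cdot z$.

The capacities $z$ support a flow of value $x_i$ from $B(i,\rho_i)$ to $o$. Add capacity $x_i$ in total on edges from $i$ to the starting nodes of this flow. After this is done for all centers, the capacities cost at most $3\,d\cdot z$, and center $i$ has connectivity at least $x_i$ to $o$. Replace each edge by two opposite arcs and apply the packing theorem. □

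**Proposition 3.** *Given a solution of LP$(q)$ of value at most $4K$, one can find a plan of cost $O(K)$ that uses in full exactly the modules with $x_j\ge1/2$.*

*Proof.* For each $k$, apply Proposition 2 to these modules with capacities $4z^k$, radii $2m_k(j)$ and all probabilities equal to 1. Its hypothesis holds by (7). Then use (5). □

### 2.3 Rounding All Levels Together

All $x_j$ may be small, and then Proposition 3 gives nothing. Sampling the levels independently also fails, since a module could be served by all $L$ trees with probability only $x_j^L$. We therefore sample the levels in the order $L,L-1,\dots,1$, and correlate each with its predecessors.

The trees already sampled define a random *price* $\pi(v)$, which is the rent in (5) for one unit at $v$. We maintain a lower bound on the whole distribution of this price.

Fix $\Lambda>0$. Consider a finitely supported random pair $(T,\pi)$, where $T\ni o$ is a tree and $\pi:V\to\mathbb R_+$. For $e\ge0$, call $j$ *$(e,R)$-covered* if

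$$\Pr[\pi(j)\le p,\ d(j,T)\le R]\ \ge\ x_j\,\frac{p-e}{\Lambda}\qquad\text{for all }p\le\Lambda.\tag{8}$$

The following proposition is the key step. It reduces $R$ at an additive loss in $e$ and leaves the factor $x_j$ intact. This is what allows it to be applied many times.

**Proposition 4.** *Suppose that $|\pi(u)-\pi(v)|\le\mu\,d(u,v)$ always holds, and that each $j\in J$ is $(e_j,R)$-covered. Let $0<4\rho\le R$, and let $z$ satisfy the hypothesis of Proposition 2 with all radii equal to $\rho$. Then $T$ can be enlarged at expected extra length $O(d\cdot z)$ so that each $j\in J$ is $(e_j+4\mu R,16\rho)$-covered.*

*Proof.* Apply Proposition 2. Cut an Euler tour of each resulting tree into *pieces*, starting at $o$. A new piece begins at the first node whose tour distance from the start of the current piece exceeds $R$. Let $v_P$ be the first node of piece $P$, and let $w_P$ be the probability of its tree.

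A tree of length $h$ has at most $2h/R$ pieces besides the first. Hence

$$\sum_Pw_P\big(d(P)+3R\cdot\mathbf 1[v_P\ne o]\big)=O(d\cdot z).\tag{9}$$

Let $\mathcal P_j$ be the set of pieces that meet $B(j,4\rho)$. Their total weight is at least $x_j$, and each has $d(j,v_P)\le2R$.

We next decide on which outcomes of $(T,\pi)$ a piece is used. Let $\Omega_P$ be the event $d(v_P,T)\le3R$, and put
$$G_P(\tau)=\Pr[\Omega_P,\ \pi(v_P)\le\tau].$$
Order the outcomes in $\Omega_P$ by increasing $\pi(v_P)$. Let $E_P(\tau)$ be the initial part of this order with probability $\min\{2G_P(\tau),\Pr\Omega_P\}$. Outcomes are split where necessary. Define the random weight
$$\gamma_P=\frac{2w_P}{\Lambda}\int_0^\Lambda\frac{\mathbf 1_{E_P(\tau)}}{G_P(\tau)}\,d\tau,$$
with $0/0=0$. Then $\mathbb E\gamma_P\le4w_P$.

For each outcome, contract $T$ into the root. Put capacity $\gamma_P$ on $P$ and on the edge from $v_P$ to the root, adding these capacities over all $P$. That edge has length at most $3R$ whenever $\gamma_P>0$. By (9), the expected cost of the capacities is $O(d\cdot z)$.

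These capacities connect $B(j,4\rho)$ to the root with value at least $I_j=\sum_{P\in\mathcal P_j}\gamma_P$. Apply Proposition 2 in the contracted metric, with radius $4\rho$ and probabilities $\min\{1,I_j\}$, and add the result to $T$. Conditional on the outcome, we now have $d(j,T)\le16\rho$ with probability at least $\min\{1,I_j\}$.

It remains to verify (8). Put $h=2\mu R$. Fix $j$ and $p\in(e_j,\Lambda-2h]$, and let $\alpha=x_j(p-e_j)/\Lambda$. We may assume $\alpha>0$. Consider the pairs

$$P\in\mathcal P_j,\qquad \tau\in\big[(e_j+p)/2+h,\ p+h\big].\tag{10}$$

We have $d(j,v_P)\le2R$ and $|\pi(j)-\pi(v_P)|\le h$. So the hypothesis (8) gives $G_P(\tau)\ge\alpha/2$ and $G_P(p+h)\ge\alpha$.

The event $A=E_P(\tau)\cap\{\pi(v_P)\le p+h\}$ is an intersection of two initial parts of $\Omega_P$. Therefore
$$\Pr A=\min\{2G_P(\tau),G_P(p+h)\}\ge\max\{G_P(\tau),\alpha\}.$$
On $A$ we have $\pi(j)\le p+2h$.

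The measure $(2w_P/\Lambda)\,d\tau$ on the pairs (10) has total mass at least $\alpha$. Let $\phi$ be the average of $\alpha\mathbf 1_A/\Pr A$ under this measure, normalized to mass one. Since $\Pr A\ge G_P(\tau)$, we have $\phi\le I_j$. Since $\Pr A\ge\alpha$, we have $\phi\le1$. Also $\mathbb E\phi=\alpha$, and $\phi$ vanishes unless $\pi(j)\le p+2h$. Thus, for the enlarged tree,
$$\Pr[\pi(j)\le p+2h,\ d(j,T)\le16\rho]\ge\mathbb E\phi=\alpha.\qquad\square$$

**Proposition 5.** *Property (E) holds with $\beta$ as in part 1 of Theorem 1.*

*Proof.* Solve LP$(q)$ and put $\lambda=4K/q$. Keep the modules with $x_j>0$ and
$$c_j/a_j+\sum_k\delta_km_k(j)\le2\lambda.$$
By Markov's inequality, they satisfy $\sum_ja_jx_j\ge q/2$.

Let $\theta=\lceil\sqrt{\log_2(L+16)}\,\rceil$, and define the grids
$$\mathcal G_k=\{\lambda\theta^i/(L\delta_k):\ 0\le i\le\lceil\log_\theta4L\rceil\}.$$
By Proposition 1, both $\theta$ and $|\mathcal G_k|$ are $O(\beta)$. Let $\rho_k(j)$ be the least element of $\mathcal G_k$ that is at least $2m_k(j)$. Then

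$$\sum_k\delta_k\rho_k(j)\le\lambda+4\theta\lambda\le5\theta\lambda.\tag{11}$$

Put $\Lambda=5400\,\theta\lambda$. We grow a random tree $T$ and let $T_k$ be its value after level $k$. During level $k$ the price is
$$\pi(v)=\sum_{l>k}\delta_ld(v,T_l).$$
We arrange that, after level $k$, each kept module $j$ is covered with radius $16\rho_k(j)$.

At level $L$ the price is zero. For each $\rho\in\mathcal G_L$, apply Proposition 2 with capacities $2z^L$ to the modules with $\rho_L(j)=\rho$. Let $T$ be a spanning tree of the union of the results. This gives the required coverage with $e_j=0$.

At a level $k<L$, list $\mathcal G_k\cup\mathcal G_{k+1}$ as $h_0>h_1>\cdots$. For $i=1,2,\dots$, apply Proposition 4 with
$$J=\{j:\rho_k(j)\le h_i<\rho_{k+1}(j)\},\quad R=16h_{i-1},\quad\rho=h_i,\quad z=2z^k,\quad\mu=2\delta_{k+1}.$$
Each $j\in J$ has the required coverage: either $\rho_{k+1}(j)=h_{i-1}$, or $j$ took part in the preceding application. The hypothesis on $z$ holds by (7). A module with $\rho_k(j)\ge\rho_{k+1}(j)$ needs no application.

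The values of $R$ used for a fixed $j$ lie in two geometric sequences and sum to at most $64\rho_{k+1}(j)$. So $e_j$ increases by at most $512\,\delta_{k+1}\rho_{k+1}(j)$. At the end of each level we add $\delta_kd(\cdot,T_k)$ to the price. This increases $e_j$ by at most $16\,\delta_k\rho_k(j)$.

Let $Y$ be the sum over $k$ of $\sigma_k$ times the length added at level $k$. Each level uses $O(\beta)$ applications, so $\mathbb EY=O(\beta)K$. Since $\sigma_{k+1}\ge2\sigma_k$, we have $\sum_k\sigma_kd(T_k)\le2Y$.

To keep the distribution explicit and small, proceed as follows. At level $L$, use one common uniform variable to sample all the trees. Let $H\ge1$ be a polynomial bound on the number of applications of Proposition 4. After each application, choose new probabilities for the outcomes that minimize $\mathbb EY$, subject to (8) for all kept $j$ and all $p\in[0,\Lambda]$ that are multiples of $\lambda/H$. Take a basic optimal solution. The constraint matrix is 0-1, so this solution has polynomial support and encoding length, uniformly over the applications. Increasing each $e_j$ by $\lambda/H$ restores (8) for all $p$.

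By (11), we end with
$$e_j\le528\cdot5\theta\lambda+\lambda\le\Lambda/2.$$
Let $X$ be the set of kept modules with final price at most $\Lambda$. By (8), $\mathbb E\,a(X)\ge q/4$. Outcomes with $a(X)\ge q/8$ contribute at least $q/8$ to this expectation. One of them therefore has $Y\le8\,a(X)\,\mathbb EY/q$.

For this outcome, (5) gives a plan of quantity $a(X)$ and cost at most
$$448\big(2Y+\Lambda a(X)\big)+2\lambda a(X)=O(\beta)Ka(X)/q.\qquad\square$$

*Remark 1.* The number of levels affects the ratio only through the grids. The losses in Proposition 4 add up to a constant times the rent in (11), however many levels there are.

### 2.4 Power-Like Costs

For power-like $f$ we repeatedly delete modules whose share of the cost is too high. This is the mechanism of Moulin and Shenker [17]. We analyze it with a potential of the Shapley type, as in [19].

In this subsection $m$ ranges over the powers of two in $[1,D]$. For $Z\subseteq N$, let $\rho_m(j,Z)$ be the least radius at which the ball around $j$ contains $o$ or contains modules of $Z$ of total size at least $m$. For an index greater than $D$, let this radius be $d(j,o)$. Define
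$$Q(j,Z)=c_j/a_j+\sum_mg(m)\rho_{2m}(j,Z).$$

**Proposition 6.** *One can find a plan that uses all the supply of $Z$ and costs $O\big(\sum_{j\in Z}a_jQ(j,Z)\big)$.*

*Proof.* We omit the argument $Z$. Start with the tree $\{o\}$ and take $m$ in decreasing order. Scan $Z$ by increasing $\rho_m(j)$. If $j$ is farther than $6\rho_m(j)$ from the tree, call it a center and attach it by a shortest edge. By the preceding round, this edge has length at most $6\rho_{2m}(j)$.

The balls $B(j,\rho_m(j))$ around the centers of one round are disjoint, and each holds supply at least $m$. A module $i\in Z$ in the ball of $j$ has $\rho_m(i)\ge\rho_m(j)/2$. Otherwise $i$ was scanned first, and the tree was already within $4\rho_m(j)$ of $j$. Hence
$$\rho_{2m}(j)\le\rho_{2m}(i)+\rho_m(j)\le3\rho_{2m}(i).$$
It follows that $f(m)$ times the length added in round $m$ is at most $18\sum_{i\in Z}a_ig(m)\rho_{2m}(i)$.

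Let $T_k$ be the tree after round $M_k$, or $\{o\}$ if $M_k>D$. Then $d(j,T_k)\le6\rho_{M_k}(j)$. The result follows from (5) and the geometric growth of $\sigma_k$. □

For the converse bound, take a plan $s$ with $|s|\le D$ that is routed on a tree. Regard the edges of the tree as line segments, and let $y(\xi)$ be the flow through the point $\xi$. For $R\in\{2^i:i\in\mathbb Z\}$, let $C(\xi,R)$ be the set of modules whose flow passes through $\xi$ and whose tree distance to $\xi$ lies in $(R/2,R]$.

**Proposition 7.** *If $f$ is power-like, then*
$$\int\sum_Rf\big(s(C(\xi,R))\big)\,d\xi=O\Big(\int f(y(\xi))\,d\xi\Big).$$

*Proof.* Divide the tree into maximal paths on which $y$ stays in one interval $[m,2m)$. Consider such a path, of length $h$. Put $\varepsilon_R=\min\{R/h,h/R\}^{1/2}$ and $s_R(\xi)=s(C(\xi,R))$.

If $s_R\le\varepsilon_Rm$, then $f(s_R)\le\kappa\varepsilon_R^\eta f(m)$ by (4). These terms contribute $O(f(m)h)$. Every other term is at most $2f(m)\le2g(m)s_R/\varepsilon_R$.

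For $R\le h$, the integral of $s_R$ over the path is at most $mR$. So these other terms contribute at most $\sum_{R\le h}2f(m)\sqrt{Rh}=O(f(m)h)$.

For $R>h$, we charge the terms to the units counted in $s_R$. Consider a unit whose tree distance to the end of the path nearer $o$ is $\rho$. At each point it is counted for at most one $R$, and then $h<R<2\rho$. Its charge is thus at most $2g(m)\sqrt{2\rho h}\le4g(m)\rho$.

The paths met by one unit have distinct, increasing values of $m$, and $g(m)$ decays geometrically by (4). So the total charge to the unit is $O(\int g(y)\,d\xi)$, integrated along its route. Summing over all units gives $O(\int f(y)\,d\xi)$. □

**Proposition 8.** *If $f$ is power-like, then Property (E) holds with $\beta$ depending only on $\kappa$ and $\eta$.*

*Proof.* Let $s$ be the plan in the hypothesis of (E), and put $\lambda=K/q$. Define $\Phi(t)=\sum_{i=1}^tg(i)$. By (4), $\Phi(t)=O(f(t))$ for $t\le D$. For a subset $W$ of the support of $s$, let
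$$\Psi(W)=c(W)+\int\sum_R\Phi\big(s(W\cap C(\xi,R))\big)\,d\xi.$$
By Proposition 7, there is a constant $A$ such that $\Psi\le AK$.

Choose $W$ to minimize $\Psi(W)-2A\lambda s(W)$. Comparison with the full support gives $s(W)\ge q/2$.

Deleting $j\in W$ lowers $\Psi$ by at most $2A\lambda s_j$. It lowers each term containing $j$ by at least $s_jg(s(W\cap C(\xi,R)))$. If $\xi$ is at tree distance $\tau$ from $j$, then this set $C(\xi,R)$ lies in $B(j,3\tau)$. Therefore

$$c_j/s_j+\int_0^{d(j,o)}g\big(s(W\cap B(j,3\tau))\big)\,d\tau\le2A\lambda.\tag{12}$$

Let $Z\supseteq W$. If $\tau<\rho_{2m}(j,Z)$, then $s(W\cap B(j,\tau))<2m$. By (4), $\sum_{m>t/2}g(m)=O(g(t))$ for $1\le t\le D$. Thus (12) gives $Q(j,Z)\le A'\lambda$ for all $j\in W$, where $A'$ depends only on $\kappa$ and $\eta$.

The algorithm starts with $Z=N$ and deletes modules with $Q(j,Z)>A'\lambda$ until none remains. It never deletes a member of $W$, so $a(Z)\ge q/2$ at the end. Proposition 6 gives a plan of cost $O(\lambda)a(Z)$. □

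### 2.5 Meeting the Demand Exactly

Repeated use of (E) would lose a factor $\log D$. We avoid this by improving a feasible plan. A constant number of calls to (E) nearly meets the demand, and a small part of the old plan supplies the rest.

**Proposition 9.** *Given a plan $s$ of cost $C$ and $0<q\le|s|$, one can find a plan $t\le s$ with $|t|\ge q$ and cost at most $12Cq/|s|+3K$.*

*Proof.* If some $s_j\ge q$, send this supply directly to $o$, at cost at most $3K$. Otherwise, route $s$ on a tree and list its modules in depth-first order. Cut the list greedily into groups of quantity in $[q,2q)$, leaving a remainder smaller than $q$. There are at least $|s|/(3q)$ groups.

Route each group along the tree to its lowest common ancestor. Each edge is used by at most two groups. So some group has cost $C'\le6Cq/|s|$, including its modules. Let $q'$ be its quantity, $v$ its ancestor, and $j$ its module nearest to $v$. Sending the group from $v$ directly to $o$ costs at most
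$$f(q')d(v,j)+f(D)d(j,o)\le C'+2K.\qquad\square$$

By Proposition 9, the plan in (E) can be reduced to one of quantity at least $q/8$ and cost $O(\beta)K$. We call this combined step an *extraction with parameter $q$*.

**Proposition 10.** *Under (A.1)–(A.3), one can find in deterministic polynomial time a plan of quantity $D$ and cost $O(\beta)K$.*

*Proof.* Let $s$ be a plan of quantity $D$ and cost $C$. We find another of cost at most $C/2+O(\beta)K$.

Let $s^*$ be an optimal plan and $q^*=|(s^*-s)^+|$. Then $|\min\{s,s^*\}|=D-q^*$. Let $q$ be the power of two with $q^*\le q<2q^*$, or zero if $q^*=0$. The algorithm tries every possible $q$ and keeps the cheapest feasible result.

1. Solve LP$((D-q)^+)$ with module sizes $s$. The plan $\min\{s,s^*\}$ shows that its value is at most $4K$. The modules with $x_j<1/2$ have total size at most $2q$. So Proposition 3 gives a plan $s'\le s$ of cost $O(K)$ with $|s'|\ge D-2q$. If $q=0$, stop.

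2. Extract from the capacities $a-s$ with parameter $q/2$. The plan $(s^*-s)^+$ satisfies the hypothesis of (E). Add the result, of quantity at least $q/16$, to $s'$, and call the sum $t$.

3. While $\Delta=D-|t|$ exceeds $q/384$, extract from $a-t$ with parameter $\Delta$ and add the result to $t$. Here $(s^*-t)^+$ satisfies the hypothesis of (E). Each extraction multiplies $\Delta$ by at most $7/8$, so their number is bounded by a constant.

4. Write $t=s'+t^1+t^2$ with integer vectors $0\le t^1\le s-s'$ and $0\le t^2\le a-s$, where $t^2$ includes the supply from step 2. The unused vector $s-s'-t^1$ costs at most $C$, and its quantity is $\Delta+|t^2|\ge\Delta+q/16$. If $\Delta>0$, use Proposition 9 to take at least $\Delta$ units from it. This costs at most $192C\Delta/q+3K\le C/2+3K$.

The sum respects the bounds $a$, and we reduce its quantity to $D$. This proves the claim.

Direct routing gives an initial plan of cost at most $3|N|K$. Hence $O(\log(|N|+1))$ repetitions suffice. □

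## 3 General Networks

We now prove Theorem 1. We use the random partitions of Călinescu, Karloff and Rabani [5] and of Fakcharoenphol, Rao and Talwar [7], with only the demand nodes as centers (compare [13]). These split the supplies into disjoint instances that satisfy (A.1) and are joined by a tree.

Let $U$ be the set of demand nodes. Order $U$ at random, choose $\zeta$ uniformly from $[1,2)$, and put $R_i=\zeta2^i$ for $-1\le i\le I$. Here $I\ge0$ is the least integer such that $2^I$ is at least the diameter. For $v\in V$, let $i(v)$ be the least $i$ with $d(v,U)\le R_i$. For $i\ge i(v)$, let $o_i(v)$ be the first demand node within distance $R_i$ of $v$.

Each sequence $(o_I(v),\dots,o_i(v))$ with $i\ge i(v)$ is a *hub*, located at $o_i(v)$. Its parent is obtained by deleting its last entry. The hubs form a tree, and the edge from a hub with index $i$ to its parent has length at most $3R_i$.

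The *home* of $v$ is its hub with index $i(v)$. A demand node is alone in its home, at distance zero. For any other home, with index $i$, all nodes with that home are at distance in $(R_i/2,R_i]$ from it. Thus every home satisfies (A.1).

A *restricted solution* consists of a plan for each hub, which collects supply from the nodes with that home, and a flow on the hub tree that meets the demands. Its cost is the sum of the costs of these parts. It gives a solution of (1)–(2) of no greater cost.

**Proposition 11.** *The expected cost of an optimal restricted solution is $O(\log(r+1))$ times the optimum of (1)–(2).*

*Proof.* Take an optimal solution that is integral and satisfies (1) with equality. Keep the flow on an edge $vw$ if $v$ and $w$ have the same home. Otherwise, send it from $v$ to its home, through the hub tree to the home of $w$, and then to $w$. This gives a restricted solution. By subadditivity, it suffices to bound the expected length of the new route.

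Let $i$ be the largest index at which $o_i(v)$ and $o_i(w)$ differ, counting "undefined" as a value. The route has length at most $16R_i$. Moreover, the first demand node within $R_i$ of $\{v,w\}$ is within $R_i$ of only one of them.

Sort $U$ by distance to $\{v,w\}$. Given $\zeta$ and $i$, the $h$-th node is that first node with probability at most $1/h$. It separates $v$ from $w$ only if $R_i$ lies in a fixed interval $J_h$ of length at most $d(v,w)$. Since
$$\sum_i\mathbb E\big[R_i\,\mathbf 1[R_i\in J_h]\big]\le2d(v,w),$$
the expected length is at most $32\,d(v,w)\sum_{h\le r}1/h$. □

**Proposition 12.** *One can find in polynomial time a restricted solution that costs $O(\beta)$ times the restricted optimum.*

*Proof.* A solution of cost zero is easy to detect. Otherwise, by trying powers of two, assume that the restricted optimum lies in $(Z/2,Z]$. Let $H$ be the total number of hubs and tree edges. We give each of them a budget from $\{Z/H,2Z/H,\dots,Z\}$. Rounding up the costs of an optimal restricted solution gives budgets with total at most $2Z$.

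For a tree edge and a budget, compute the largest affordable integer flow, up to $D$. Call this the capacity of the edge.

For a hub and a budget $K$, perform binary search on the quantity $q\le D$. At each trial, run the algorithm of Proposition 10 with demand $q$. Accept the trial if it returns a plan within the guaranteed bound $O(\beta)K$. Every $q$ that is attainable at cost $K$ is accepted. So the search finds a plan whose quantity is at least the largest such $q$.

Now use dynamic programming on the hub tree. For each subtree and each total budget up to $2Z$, record the largest attainable value of supply minus demand. These values add at a hub. An edge of capacity $u$ passes a value $t$ upward as $\min\{t,u\}$, and rejects it if $t<-u$.

The rounded optimal budgets give a nonnegative value at the root. So the dynamic program finds budgets that do so as well. After excess supply is discarded, we have a restricted solution of cost $O(\beta)Z$. □

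*Proof of Theorem 1.* Combine Propositions 11 and 12. Proposition 5 supplies Property (E) for part 1, and Proposition 8 supplies it for part 2. When $r=1$, only $\zeta$ is random. It produces polynomially many different hub trees, and we can try them all. □

*Remark 2.* With free unit supplies, $r=1$ and $D=k$, Theorem 1 applies to the uniform buy-at-bulk $k$-Steiner tree problem. The ratio is constant for power-like costs and for any fixed number of cable types. For every concave cost it is $O(\log\log k/\log\log\log k)$ as $k\to\infty$.

We have not tried to reduce the constants, and we report no computations. Two questions remain open: whether an absolute constant is possible for one demand node and every concave $f$, and whether the factor $\log(r+1)$ can be removed.
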